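# Sharp criteria for reaching the Haar-random limit with a few pulses of Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a fixed number $m$ of independent pulses $e^{-iGt}$, with $G$ drawn from the $N\times N$ Gaussian unitary ensemble (GUE), composes to a Haar-random unitary as $N\to\infty$. We use total variation distance modulo a global phase, so convergence gives approximate designs of all orders at once. The answer is set by the spectral form factor $\mathcal R_2$. One pulse never suffices. Two suffice exactly when $\mathcal R_2(t)=o(N)$ and $\mathcal R_2(2t)=o(N^2)$, and $m\ge3$ suffice exactly when $\mathcal R_2(t)=o(N^{2-2/m})$. The number required is thus nonmonotonic: it is two at intermediate noise strength and three at infinite strength. Analogous criteria hold for every unitarily invariant ensemble, assuming equidistributed eigenphases when $m=2$. For unitaries with equidistributed eigenphases, we also find the optimal exponent in the character bound $|\chi(g)|\le\chi(1)^{E+o(1)}$.

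## 1. Introduction

Haar-random unitaries are the reference model for scrambling, benchmarking, and strong coherent noise. Physical evolutions are generated by Hamiltonians, so it is important to know when random Hamiltonians reproduce this model.

Okyay, Hart, Nandkishore, and Friedman [1] studied the pulse $e^{-iGt}$, where $G$ has density proportional to $e^{-\operatorname{tr}G^2}$. They showed that it averages to a depolarizing channel of strength

$$f(t)=\frac{N^2-\mathcal R_2(t)}{N^2-1},\qquad \mathcal R_2(t)=\mathbb E|Z(t)|^2,\qquad Z(t)=\operatorname{tr}e^{-iGt}.$$

They observed that $f$ is nonmonotonic and misses its Haar value even at infinite strength. We ask how much of this noise it takes to reach the Haar limit in all moments simultaneously.

Work on designs controls a limited number of moments. Cotler *et al.* [2] analyzed frame potentials of one pulse. Chen *et al.* [3] proved that two tuned pulses form an approximate design of order $N^{\Omega(1)}$. Related results concern fixed Hamiltonians with random evolution times [4].

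Total variation is the usual metric for random walks on compact groups [5]. Reference [6] gives character bounds in terms of the trace, sharp when the trace is large, and deduces cutoff. Reference [7] treats representations of very large dimension. However, a bound that depends only on the trace cannot show that two pulses suffice. Two traceless involutions have a product whose spectrum is symmetric under complex conjugation, and which is therefore far from Haar.

In this work we settle the question for every fixed number of pulses. Let $\Delta_m$ be the total variation distance, on $\mathsf U(N)$ modulo phases, between a product of $m$ independent pulses and a Haar unitary. It bounds the distinguishing advantage of any experiment, however often that experiment uses the resulting channel or its inverse.

**Theorem 1.** *Fix $m$, let $N\to\infty$, and let $t>0$ depend arbitrarily on $N$. For GUE pulses:*

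*(a) $\Delta_1\to1$.*

*(b) $\Delta_2\to0$ if and only if $\mathcal R_2(t)=o(N)$ and $\mathcal R_2(2t)=o(N^2)$.*

*(c) For $m\ge3$, $\Delta_m\to0$ if and only if $\mathcal R_2(t)=o(N^{2-2/m})$, or equivalently $N^2|1-f(t)|^m\to0$.*

Write $\tau=t\sqrt{2N}$, and let $J_1$ be the Bessel function. Theorem 1 gives the following counts.

| Noise strength | Fewest pulses with $\Delta_m\to0$ |
|---|---|
| $\tau$ fixed, $J_1(\tau)\neq0$ | no fixed number |
| $\tau$ a fixed positive zero of $J_1$ | $3$ |
| $\tau\asymp N^\gamma$ with $0<\gamma\le1/3$, bounded away from the zeros of $J_1$ | $\lfloor 2/(3\gamma)\rfloor+1$ |
| $N^{1/3}\ll\tau\ll N$, which includes every fixed $t$ | $2$ |
| $\tau\gtrsim N$ | $3$ |

Two pulses succeed only when $\mathcal R_2$ lies far below its plateau value $N$, as level repulsion allows at intermediate times. At a fixed zero of $J_1$, the setting of Ref. [3], two pulses remain distinguishable from Haar and a third is enough.

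Section 2 derives necessary conditions. Section 3 treats generic ensembles, using character estimates proved in the appendices. Section 4 specializes to the GUE.

## 2. Traces of a pulse sequence

We begin with the obstructions visible in low moments. An *ensemble* is a random unitary $U\in\mathsf U(N)$, one for each $N$, whose law is invariant under conjugation. Put $Z_n=\operatorname{tr}U^n$. Throughout, $C$ and $c$ are positive constants independent of $N$, and $\xi,\xi_1,\xi_2,\dots$ are independent standard complex Gaussians.

Conditioned on the spectra of the pulses, their product has the law of

$$W=\prod_{j=1}^m V_jg_jV_j^\dagger,$$

with $g_j$ fixed and $V_j$ independent and Haar. For an irreducible character $\chi_\lambda$ of dimension $d_\lambda$, Schur's lemma gives

$$\beta_\lambda:=\mathbb E\chi_\lambda(W)=\frac{\prod_j\chi_\lambda(g_j)}{d_\lambda^{\,m-1}},\qquad a:=\mathbb E\operatorname{tr}W=\frac{\prod_j\operatorname{tr}g_j}{N^{m-1}}.\tag{1}$$

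We use four standard facts, writing $p_n=\operatorname{tr}g^n$.

- **(F1)** For fixed $m$ and $n$, we have $\mathbb P(|\operatorname{tr}W^n-\mathbb E\operatorname{tr}W^n|>s)\le Ce^{-cs^2}$, uniformly in the $g_j$. The same holds for a Haar unitary [10].
- **(F2)** If $m=2$ and both $\operatorname{tr}g_j=o(N)$, then $\mathbb E\operatorname{tr}W^n=o(N)$ for each $n\ge1$, by asymptotic freeness [11].
- **(F3)** For Haar $g$ in $\mathsf U(N)$ or $\mathsf{SU}(N)$, each joint moment of the $p_n$ and $\bar p_n$ equals that of the $\sqrt n\,\xi_n$ and their conjugates once $N$ is large [12].
- **(F4)** Fix partitions $\mu,\nu$. For large $N$, the character whose highest weight has positive part $\mu$ and negative part $\nu$ is an $N$-independent polynomial $X_{\mu\nu}$ in the $p_n$ and $\bar p_n$. Giving $p_n$ degree $n$, it equals the product of Schur functions $s_\mu\overline{s_\nu}$ plus terms of lower degree [13].

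**Proposition 1.** *For any ensemble and fixed $m\ge2$, if $\Delta_m\to0$ then $Z_1/N^{1-1/m}$ is tight. If $\Delta_2\to0$, then $Z_1/\sqrt N\to0$ and $Z_2/N\to0$ in probability.*

*Proof.* By (F3), $|\operatorname{tr}W|$ converges in law to $|\xi|$. By (F1), $a$ is then tight. Since $a$ is a product of $m$ independent copies of $Z_1/N^{1-1/m}$, the first claim follows.

Let $m=2$, and let $\Omega_K$ be the event that both traces have modulus at most $K\sqrt N$. On this event, (F1) makes the powers of $|\operatorname{tr}W|$ uniformly integrable. Hence

$$\limsup_N\mathbb E\big[|\operatorname{tr}W|^{2q};\Omega_K\big]\le\mathbb E|\xi|^{2q}=q!.\tag{2}$$

We now use the decompositions

$$|p_1|^2=1+X_{(1)(1)},\qquad |p_1|^4=2+4X_{(1)(1)}+\sum_{|\mu|=|\nu|=2}X_{\mu\nu}.$$

By (1), the conditional second moment on $\Omega_K$ is $1+|a|^2+o(1)$. Letting $K\to\infty$ in (2) forces $a\to0$, and hence $Z_1/\sqrt N\to0$, in probability.

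Each $X_{\mu\nu}$ in the last sum then equals $\pm|p_2|^2/4+o(N^2)$ and has dimension asymptotic to $N^4/4$. The conditional fourth moment is therefore $2+|\operatorname{tr}g_1^2\operatorname{tr}g_2^2|^2/N^4+o(1)$. Applying (2) again gives $Z_2/N\to0$. ∎

## 3. Generic pulse sequences

We now show when the trace is the only obstruction. Call a sequence of unitaries $g\in\mathsf U(N)$ *flat* if $\operatorname{tr}g^n=o(N)$ for each $n\ge1$. Equivalently, its eigenphases equidistribute. An ensemble is flat if this holds in probability. Flatness makes no demand on level spacings and allows degeneracies.

**Theorem 2.** *Take any ensemble and a fixed $m\ge3$, or a flat ensemble and $m=2$. Then $\Delta_m\to0$ if and only if $Z_1/N^{1-1/m}\to0$ in probability. Whenever this ratio is tight,*

$$\Delta_m=d_{\rm TV}\big(|\xi+a|,\,|\xi|\big)+o(1),\tag{3}$$

*where $a$ is the random variable in (1), independent of $\xi$.*

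This follows from a statement about fixed spectra.

**Theorem 3.** *Fix $m\ge2$ and $\alpha_1,\dots,\alpha_m\in(0,1)$ with $\sigma:=m-1-\sum_j\alpha_j\ge0$. Let $g_j\in\mathsf{SU}(N)$, with $g_1$ flat, and suppose that*

$$\operatorname{tr}g_j=O(N^{\alpha_j}),\qquad \operatorname{tr}g_j^n=o(N^{n\alpha_j})\quad\text{for each }n\ge2.$$

*For large $N$, the product $W$ has a density $F$ with respect to Haar measure on $\mathsf{SU}(N)$, and*

$$\|F-1\|_2=O(N^{-\sigma}),\qquad \|F-F_a\circ\operatorname{tr}\|_1\to0,$$

*where $F_a(z)=\exp(\bar az+a\bar z-|a|^2)$.*

The same estimates give an analogue, for flat unitaries, of the Larsen–Shalev bound for symmetric groups [8]. The traces of powers play the role of cycle counts.

**Theorem 4.** *If $g$ is flat, then*

$$\sup_{d_\lambda>1}\frac{\log^+|\chi_\lambda(g)|}{\log d_\lambda}=E(g)+o(1),\qquad E(g):=\sup_{n\ge1}\frac{\log^+|\operatorname{tr}g^n|}{n\log N}.$$

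### 3.1 Character estimates

Label the irreducible representations of $\mathsf{SU}(N)$ by integers $\lambda_1\ge\dots\ge\lambda_N$ with $\lambda_{\lceil N/2\rceil}=0$. Put $l_i=\lambda_i+N-i$ and $\Lambda=\{l_1,\dots,l_N\}$. If $g$ has eigenvalues $z_i$, Weyl's formulas read

$$\chi_\lambda(g)=\frac{\det(z_i^{l_j})}{\det(z_i^{N-j})},\qquad d_\lambda=\prod_{i<j}\frac{l_i-l_j}{j-i}.\tag{4}$$

We view $\Lambda$ as an excitation of the Fermi sea $I=\{0,\dots,N-1\}$. Its *particles* form $\Lambda\setminus I$ and its *holes* form $I\setminus\Lambda$. Both sets have the same size $r$, which we call the *rank*. Their union $S_\lambda$ determines $\lambda$. By our normalization, the site $l_*=\lfloor N/2\rfloor$ is never a hole, and each side of $l_*$ has equally many particles and holes.

The *depth* $\kappa=k+\frac12$ of a site $l\ne l_*$ is its distance to $\{-\frac12,N-\frac12\}$. Define

$$e^{D(l)}=\sqrt N\binom{N+k}{k}\quad(l\notin I),\qquad e^{D(l)}=\sqrt N\binom{N-1}{k}\quad(l\in I).$$

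For $N\ge3$, the inequality $\binom nk\ge(n/k)^k$ gives

$$D(l)\ge\kappa\log\frac N{2\kappa},\qquad D(l)\ge\frac N2\log\Big(1+\frac\kappa N\Big).\tag{5}$$

Finally, set

$$u(l)=2\kappa\inf_{0<x<1}x^{-\kappa}M_\pm(x),\qquad M_\pm(x)=\max_{|\zeta|=x}|\det(1-\zeta g)|^{\pm1},$$

with the plus sign for $l\in I$ and the minus sign otherwise.

The first lemma decouples the particles and holes.

**Lemma 1.** *For $r\ge1$, let $\Theta=\sum_{l\in S_\lambda}r\log(1+\kappa/r)$. With an absolute constant $C$,*

$$\log d_\lambda\ge\sum_{l\in S_\lambda}D(l)-C\Theta,\qquad \log|\chi_\lambda(g)|\le\sum_{l\in S_\lambda}\log u(l)+C\Theta.$$

The second bounds the contribution of each site.

**Lemma 2.** *(a) We always have $u(l)\le(4e\rho)^\kappa$, where $\rho=\max\{1,\sup_n(|p_n|/\kappa)^{1/n}\}$.*

*For fixed $\eta>0$, the following hold uniformly over $\kappa>\eta N$.*

*(b) If $\operatorname{tr}g=o(N)$, then $\log u(l)\le(\frac12+o(1))D(l)$.*

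*(c) If $g$ is flat, then $\log u(l)\le o(1)D(l)$.*

The third covers the ranks for which $\Theta$ is too large to neglect.

**Lemma 3.** *Fix $\epsilon>0$. For large $N$, uniformly over ranks $r>\epsilon N$:*

*(a) if $g$ is flat, then $|\chi_\lambda(g)|\le d_\lambda^{\,o(1)}$;*

*(b) if $\operatorname{tr}g=o(N)$, then $|\chi_\lambda(g)|\le d_\lambda^{\,1-c}$;*

*(c) for each fixed $s>0$, $\sum_{\lambda:\,r>\epsilon N}d_\lambda^{-s}\le e^{-cN^2}$.*

Lemmas 1 and 2 are proved in App. A, and Lemma 3 in App. B.

If $r\le\epsilon N$, each site contributes at most $\Theta_\epsilon(l)=\epsilon N\log(1+\kappa/\epsilon N)$ to $\Theta$. Given $\eta,\delta>0$, (5) shows that every sufficiently small $\epsilon$ satisfies

$$\Theta_\epsilon(l)\le\kappa\ \text{ for all }l,\qquad \Theta_\epsilon(l)\le\delta D(l)\ \text{ for }\kappa>\eta N.\tag{6}$$

### 3.2 Fixed spectra

We now prove Theorem 3. As in Ref. [9], we bound the tail of the Fourier series and evaluate its first terms exactly. If $\sum|\beta_\lambda|^2$ is finite, then $W$ has the $L^2$ density $F=\sum\overline{\beta_\lambda}\chi_\lambda$.

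*Low rank.* For $r\le\epsilon N$, Lemma 1 gives $|\beta_\lambda|\le\prod_{l\in S_\lambda}w(l)$, where

$$\log w(l)=\sum_j\log u_j(l)-(m-1)D(l)+C\Theta_\epsilon(l).$$

Here the subscript $j$ refers to $g_j$. We will choose $\eta$ first and then $\epsilon$.

Suppose $\kappa\le\eta N$, and divide $(|\operatorname{tr}g_j^n|/\kappa)^{1/n}$ by $(N/\kappa)^{\alpha_j}$. The ratio is

- $O(\kappa^{\alpha_j-1})$ for $n=1$;
- $o(1)$ for $2\le n\le1/\alpha_j$;
- at most $\eta^{\alpha_j-1/n}$ for $n>1/\alpha_j$, since $|\operatorname{tr}g_j^n|\le N$.

Lemma 2(a), (5), and (6) therefore give

$$w(l)\le\Big[C\big(\kappa^{-c}+\eta^c+o(1)\big)(\kappa/N)^\sigma\Big]^\kappa,$$

with constants independent of $\eta$ and $\epsilon$. For a small fixed $\eta$ and large $N$, it follows that $w(l)\le Ce^{-\kappa}(\kappa/N)^{\sigma/2}$.

Suppose instead that $\kappa>\eta N$. Apply Lemma 2(c) to $g_1$ and Lemma 2(b) to the other factors. This gives $\sum_j\log u_j\le(\frac{m-1}2+o(1))D$. For small $\epsilon$, (5) and (6) yield

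$$w(l)\le e^{-D(l)/4}\le(1+\kappa/N)^{-N/8}.$$

Together these bounds give $\sum_lw(l)^2\le CN^{-\sigma}$. Every nontrivial $S_\lambda$ has at least two sites, so

$$\sum_{1\le r\le\epsilon N}|\beta_\lambda|^2\le\sum_{n\ge2}\frac1{n!}\Big(\sum_lw(l)^2\Big)^n=O(N^{-2\sigma}).$$

Likewise, the terms containing a site of depth greater than $K$ sum to at most $Ce^{-K}+o(1)$.

*High rank.* For $r>\epsilon N$, Lemma 3(a,b) gives

$$|\beta_\lambda|\le|\chi_\lambda(g_1)\chi_\lambda(g_2)|/d_\lambda\le d_\lambda^{-c}.$$

By Lemma 3(c), the squares of these terms sum to at most $e^{-cN^2}$. This proves the $L^2$ bound.

*Bounded depth.* The representations with all depths at most $K$ correspond to a fixed finite set of pairs $(\mu,\nu)$. Let $e_{\mu\nu}>0$ be the coefficient of $p_1^{|\mu|}\bar p_1^{|\nu|}$ in $s_\mu\overline{s_\nu}$, and put $n=|\mu|+|\nu|$. By (F4), all other terms of $X_{\mu\nu}(g_j)$ are $o(N^{n\alpha_j})$, and the dimension is asymptotic to $e_{\mu\nu}N^n$. Hence

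$$\beta_{\mu\nu}=e_{\mu\nu}\,a^{|\mu|}\bar a^{|\nu|}+o(1).\tag{7}$$

Now substitute $p_n=\sqrt n\,\xi_n$. By (F3) and (F4), the $X_{\mu\nu}$ become an orthonormal basis of the Gaussian $L^2$ space. Each is orthogonal to all polynomials of lower degree, so it is the Wick ordering of $s_\mu\overline{s_\nu}$. Its mean after the shift $\xi_1\to\xi_1+a$ is therefore the main term of (7). Since $F_a(\xi_1)$ is the likelihood ratio of that shift, the conjugates of these main terms are its expansion coefficients.

Pass to a subsequence on which $a$ converges. Truncate both expansions at depth $K$, let $N\to\infty$ using (F3), and then let $K\to\infty$. The tail bounds above show that $F-F_a\circ\operatorname{tr}\to0$ in Haar probability. Both functions are bounded in $L^2$, the second by (F1). The convergence thus holds in $L^1$. ∎

### 3.3 The optimal exponent

To prove Theorem 4, write $E=E(g)$ and fix $\delta>0$. Since $|p_n|\le N^{\min(1,nE)}$, we have $\rho\le2(N/\kappa)^E$ for $\kappa\le N$.

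For small $\eta$, Lemma 2(a) and (5) give $\log u\le(E+\delta)D$ and $\kappa\le\delta D$ whenever $\kappa\le\eta N$. For deeper sites, Lemma 2(c) gives $\log u\le\delta D$. Choosing $\epsilon$ as in (6), Lemma 1 gives $|\chi_\lambda(g)|\le d_\lambda^{E+O(\delta)}$ for $r\le\epsilon N$. Lemma 3(a) covers the other ranks.

Conversely, if $E\ge\delta$, the supremum defining $E$ is attained at some $n\le1/\delta$. The power sum $p_n$ is an alternating sum of $n$ hook characters, each of dimension at most $N^n$. One of them has modulus at least $N^{nE}/n$. ∎

### 3.4 Random spectra

We now prove Theorem 2. Assume first that $Z_1/N^{1-1/m}$ is tight, and adjust phases so that each pulse has determinant one. Theorem 3 holds for all sequences. It is therefore uniform over spectra obeying common bounds, and it applies to random spectra that satisfy its hypotheses in probability.

For $m=2$, take $\alpha_1=\alpha_2=\frac12$. Flatness supplies the conditions with $n\ge2$.

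For $m\ge3$, merge two pulses into $U'=U_2U_1$. This is again an ensemble, and it is flat by (F1) and (F2). Assign it the exponent $1-2/m$, and assign $1-1/m$ to each remaining pulse. These $m-1$ exponents sum to $m-2$, as required.

By (F1), $\operatorname{tr}U'=\operatorname{tr}U_1\operatorname{tr}U_2/N+O(1)$ in probability. This verifies the trace condition and changes $a$ by $o(1)$. The conditions with $n\ge2$ are automatic or follow from flatness, except the one for $\operatorname{tr}U'^2$ when $m=3$.

In that case, let $p_n$ and $q_n$ be the power sums of $U_1$ and $U_2$. Applying (1) to the symmetric and exterior squares gives the conditional mean

$$\mathbb E\operatorname{tr}U'^2=\frac{N(p_1^2q_2+p_2q_1^2)-p_1^2q_1^2-p_2q_2}{N(N^2-1)}=O(N^{1/3}).$$

By (F1), $\operatorname{tr}U'^2=o(N^{2/3})$ in probability, as required.

Theorem 3 now applies. Passing to unitaries modulo phases averages $F$ over the center of $\mathsf{SU}(N)$. Up to $o(1)$ in $L^1$, this replaces $F_a(z)$ by its average over the phase of $z$. That average is the likelihood ratio of $|\xi+a|$ to $|\xi|$. Averaging over the spectra and using (F1) and (F3) proves (3).

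Finally, $\mathbb P(|\xi+a|\le1)$ strictly decreases in $|a|$. The right side of (3) thus tends to zero exactly when $a\to0$ in probability. Proposition 1 excludes the case in which tightness fails. ∎

## 4. Spectral form factors

It remains to express these conditions through the GUE form factor. With $x=t^2/2$, the exact formulas in terms of Laguerre polynomials are [1, 14]

$$\mathbb EZ(t)=e^{-x/2}L^1_{N-1}(x),\qquad \operatorname{var}Z(t)=\sum_{n<N}\int_0^xL_n(y)^2e^{-y}\,dy.$$

The uniform Laguerre asymptotics [15] give three estimates:

- $\mathbb EZ=2NJ_1(\tau)/\tau+O(1)$ for $t\le1$;
- $\mathbb EZ=O(N^{1/4})$ for $t\ge1$;
- the $n$th integral is of order $\min\{x,\sqrt{x/(n+1)},1\}$.

Hence $\operatorname{var}Z\asymp\min(\tau,N)$ for $\tau\ge1$, and for all $\tau>0$,

$$\mathcal R_2(t)\asymp N^2\frac{J_1(\tau)^2}{\tau^2}+\min(\tau,N).\tag{8}$$

We also use a cumulant bound for orthogonal-polynomial ensembles [16]. For a linear statistic of a real function bounded by one, each cumulant of order $n\ge2$ is at most $C_n$ times the variance in modulus. Applied to the real and imaginary parts of $Z$, this has two consequences.

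First, $\mathbb E|Z|^4\le C(\mathcal R_2^2+\mathcal R_2)$. By the Markov and Paley–Zygmund inequalities, for each $\alpha>0$,

$$Z(t)/N^\alpha\to0\text{ in probability}\iff\mathcal R_2(t)=o(N^{2\alpha}).\tag{9}$$

Second, if $\operatorname{var}Z\to\infty$, the part with the larger variance obeys a central limit theorem. Thus $|Z|\to\infty$ in probability.

We need one more fact: $J_1(\tau)$ and $J_1(2\tau)$ have no common positive zero. By Sturm comparison, successive zeros of $J_1$ are more than $\pi$ apart. The $s$th zero minus $s\pi$ therefore increases from $0.690\ldots$ to its limit $\pi/4$. Doubling moves this interval off itself modulo $\pi$. Consequently, for bounded $\tau$,

$$|\mathbb EZ(t)|+|\mathbb EZ(2t)|\ge cN.\tag{10}$$

*Proof of Theorem 1.* Part (c) is Theorem 2 combined with (9).

Necessity in (b) follows from Proposition 1 and (9). Conversely, by (10), the two conditions in (b) force $\tau\to\infty$. Then (8) gives $\mathcal R_2(nt)=o(N^2)$ for every $n\ge1$. The ensemble is flat, and Theorem 2 applies.

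For (a), pass to a subsequence on which $\tau$ is bounded or tends to infinity. In the first case, (10) and $\operatorname{var}Z\le N$ give $|Z(t)|+|Z(2t)|\to\infty$ in probability. In the second case, the central limit theorem gives the same conclusion. The corresponding Haar statistic is tight by (F3), so $\Delta_1\to1$. ∎

The table in Sec. 1 follows from (8) and the large-$\tau$ asymptotics of $J_1$. We record two further consequences.

*Infinite strength.* If $t\to\infty$ before $N\to\infty$, the eigenphases become independent and uniform. For $m=2$, the variable $a$ then converges in law to $\xi_1\xi_2$. Given $\xi_1$, the variable $|\xi+\xi_1\xi_2|^2$ is exponential with mean $1+|\xi_1|^2$. Equation (3) gives

$$\Delta_2\to\max_{y>0}\Big[\int_0^\infty e^{-s-y/(1+s)}\,ds-e^{-y}\Big]\approx0.21.$$

*A noisy gate.* Fix $t>0$, and let $V$ be any deterministic unitary with $\operatorname{tr}V=o(N^{3/4})$. By (8), each $Z(nt)/N^{1/4}$ is tight. Theorem 3 thus applies with exponents $\frac14$ and $\frac34$, and $a\to0$. Up to a rigid rotation, the entire spectrum of $Ve^{-iGt}$ is at vanishing total variation distance from that of a Haar unitary.

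## 5. Outlook

The two-point form factor was introduced in Ref. [1] to describe the averaged channel. We have shown that it also decides when any fixed number of GUE pulses reproduces the whole Haar distribution. The nonmonotonicity of that channel becomes a nonmonotonicity in the number of pulses required.

One case remains open for generic ensembles. The two conditions of Proposition 1 are always necessary for two pulses, but we have proved their sufficiency only for flat ensembles. For the GUE, they imply flatness.

We have not treated a number of pulses that grows with $N$, or ensembles that are invariant only under orthogonal or symplectic rotations. For the latter, the Fourier coefficients are no longer scalars, and an argument beyond (1) is needed.

## Appendix A. Characters of low rank

### A.1 Proof of Lemma 1

Each depth occurs at most four times in $S_\lambda$. At least $r$ of its $2r$ sites therefore have $\kappa\ge r/8$, so

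$$r^2\le C\Theta.\tag{A1}$$

*Dimension.* Cancel the factors in (4) that are common to $\Lambda$ and $I$. This gives

$$d_\lambda=\prod_{l\in S_\lambda}e^{D(l)}\cdot\frac{\prod_{\rm like}|l-l'|}{\prod_{\rm unlike}|l-l'|}.\tag{A2}$$

Here like pairs consist of two particles or two holes, and unlike pairs consist of one of each. Put $y_l=1+\kappa(l)/r$. Give a pair the *scale* $r$ if its sites lie on the same side of $l_*$, and the scale $N$ otherwise.

An unlike pair has distance at most its scale times $y_ly_{l'}$. The denominator of (A2) is thus at most the product of its scales times $\prod_ly_l^r$.

For the numerator, fix $l$. The distances from $l$ to any $n\le r$ other integers have product at least

$$n!/2^n\ge r^ne^{-2r}.\tag{A3}$$

This handles the like partners of $l$ on the same side.

Suppose $l$ has $n$ like partners on the opposite side. If $l$ is a particle, or a hole of depth at most $N/4$, each distance is at least $N/4$. Otherwise $N/r\le4y_l$, and we use (A3). In both cases the product is at least $N^n(4y_l)^{-r}e^{-2r}$.

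Multiplying over $l$ counts each like pair twice. The numerator is therefore at least the product of its scales times $e^{-Cr^2}\prod_ly_l^{-r/2}$.

Each side has equally many particles and holes. The powers of $N$ in the scales thus cancel, and their ratio is $r^{-r}$. By (A1), the fraction in (A2) is at least $e^{-C\Theta}$.

*Character.* By continuity, we may assume distinct eigenvalues. For each particle $l$, write $z^l=\sum_{l'\in I}A_{ll'}z^{l'}$ on the spectrum of $g$. By (4), $|\chi_\lambda(g)|$ is the modulus of the $r\times r$ minor of $A$ indexed by the particles and holes. By (A1), it suffices to prove

$$|A_{ll'}|\le u(l)u(l').\tag{A4}$$

Replacing $g$ by $g^{-1}$ reflects $I$ and preserves $M_\pm$, so we may take $l=N+k$ with $k\ge0$. By Cramer's rule, $A_{l,N-1-j}$ is, up to sign, the hook Schur function [17]

$$s_{(k+1,1^j)}=\sum_{i=0}^j(-1)^ih_{k+1+i}e_{j-i}=\sum_{i=0}^k(-1)^ih_{k-i}e_{j+1+i}.\tag{A5}$$

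For $x,y\in(0,1)$, Cauchy's estimates bound the complete and elementary symmetric functions:

$$|h_n|\le M_-(x)x^{-n},\qquad |e_{N-n}|=|e_n|\le M_+(y)y^{-n}.$$

If the hole lies above $l_*$, its depth is $j+\frac12$. Use the first sum in (A5) when $y\le x$, and the second when $x\le y$. Every term is then at most

$$M_-(x)M_+(y)\,x^{-\kappa(l)}y^{-\kappa(l')}.$$

If the hole lies below $l_*$, use the second sum. There $|e_{j+1+i}|=|e_{l'-i}|$, which gives the same bound. In all cases there are at most $4\kappa(l)\kappa(l')$ terms. Optimizing over $x$ and $y$ proves (A4). ∎

### A.2 Proof of Lemma 2

Expanding the logarithm of the determinant gives

$$\log M_\pm(x)\le\sum_{n\ge1}|p_n|x^n/n.\tag{A6}$$

(a) At $x=1/(2\rho)$, the sum is at most $\kappa\log2$. The claim follows from $2\kappa\le e^\kappa$.

(b) The function $\log(1+x^2-2xs)$ is concave for $s\in[-1,1]$. Jensen's inequality and the chord bound give, respectively,

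$$\log M_+(x)\le\tfrac N2\log(1+x^2)+|p_1|,$$

$$\log M_-(x)\le-\tfrac N2\log(1-x^2)+\tfrac{|p_1|}2\log\tfrac{1+x}{1-x}.$$

The first estimate is similar to one in Ref. [18]. Take $x^2=\kappa/(N-\kappa)$ for holes and $x^2=\kappa/(N+\kappa)$ for particles. Stirling's formula gives

$$\log u\le\tfrac12D+C\log(N+\kappa)+C|p_1|\log(2+\kappa/N).$$

By (5), the last two terms are $o(D)$.

(c) Fix a small $\delta>0$ and take $x=e^{-\delta N/\kappa}$, so that $x^{-\kappa}=e^{\delta N}$. For holes, $x\le e^{-\delta}$, and the sum in (A6) is $o(N)$ by flatness.

For particles, the functions $z\mapsto\log\max(|1-\zeta z|,\delta)$ are uniformly Lipschitz and have nonnegative mean on the unit circle. Their sums over the eigenvalues are therefore at least $-o(N)$, uniformly in $\zeta$. For large $N$, at most $C\delta N$ eigenvalues satisfy $|1-\zeta z|<\delta$, and each of them has $|1-\zeta z|\ge1-x$. Hence

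$$\log M_-(x)\le o(N)+C\delta N\log(1+\kappa/\delta N).$$

In both cases, (5) gives $\log u\le\big(C_\eta\,\delta\log(1/\delta)+o(1)\big)D$. Now let $\delta\to0$. ∎

## Appendix B. Characters of high rank

### B.1 Counting representations

Suppose $r>\epsilon N$. One side of $l_*$ has $r'\ge\epsilon N/2$ particles, so $r'$ entries of $\lambda$ have the same sign and modulus at least $r'$. At least $N/2$ entries are zero or have the opposite sign. Each such pair contributes a factor of at least $1+\epsilon/2$ to (4), and all other factors are at least one. Thus

$$\log d_\lambda\ge c_0N^2,\qquad c_0=c_0(\epsilon)>0.\tag{B1}$$

Next put $n_k=\lambda_k-\lambda_{k+1}$. Concavity of the logarithm in (4) gives

$$\log d_\lambda\ge\sum_k\log(1+n_k)\sum_{i\le k<j}\frac1{j-i}\ge\log N\sum_k\log(1+n_k).$$

Summing over the $n_k$ shows that $\sum_\lambda d_\lambda^{-s/2}\le2^N$ for large $N$. Together with (B1), this proves Lemma 3(c).

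### B.2 Splitting the spectrum into arcs

We refine the splitting argument of Avni, Glazer, and Larsen [7]. Fix an integer $q\ge6$. Let $\theta$ be the largest fraction of the eigenvalues of $g$ in an arc of length $2\pi/q$. Define the continuous function

$$\psi(\phi)=\min(1,q|\phi|/2\pi)\log|1-e^{i\phi}|,\qquad|\phi|\le\pi.$$

It has nonnegative mean, because the logarithm has mean zero and is nonpositive wherever the prefactor is below one. Let $\Psi$ be the sum of $\psi$ over the angles between pairs of eigenvalues. We claim that, for every $g$ and $\lambda$,

$$\log|\chi_\lambda(g)|\le\theta\log d_\lambda+N^2\theta\log(e^2/\theta)+N\log q-\Psi.\tag{B2}$$

Cut the circle into $q$ equal arcs with a uniformly random offset. The prefactor in $\psi$ is the probability that a pair is separated. Some offset therefore satisfies $\prod_{\rm separated}|z_i-z_j|\ge e^\Psi$.

Let arc $s$ contain $N_s$ eigenvalues. Apply the Laplace expansion to the numerator of (4), with one block per arc. Each block, divided by its own Vandermonde determinant, is a character of $\mathsf U(N_s)$ and is bounded by its dimension. Hence

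$$|\chi_\lambda(g)|\le e^{-\Psi}q^N\max\prod_sd(\Lambda_s).\tag{B3}$$

The maximum runs over partitions of $\Lambda$ into sets $\Lambda_s$ of sizes $N_s$, and $d(\Lambda_s)$ is given by (4).

Put $\omega(l,l')=\log(1+|l-l'|/N)$. The identity

$$\log(1+|x|)=\int_0^\infty(1-e^{-v|x|})e^{-v}\,\frac{dv}v$$

shows that $\omega$ is of negative type. Thus $\omega(l,l')=\|b_l-b_{l'}\|^2$ for some vectors $b_l$ in a Hilbert space, which we center so that $\sum_{l\in\Lambda}b_l=0$. Summing over unordered pairs,

$$\sum_s\sum_{\text{pairs in }\Lambda_s}\omega\le\sum_sN_s\sum_{l\in\Lambda_s}\|b_l\|^2\le\theta\sum_{\text{pairs in }\Lambda}\omega\le\theta(\log d_\lambda+N^2).$$

The last step uses $1+(l_i-l_j)/N\le2(l_i-l_j)/(j-i)$.

Also, since $\log|l-l'|\le\omega+\log N$, formula (4) gives

$$\log d(\Lambda_s)\le\sum_{\text{pairs in }\Lambda_s}\omega+N_s^2\log(eN/N_s).$$

The final terms sum to at most $N^2\theta\log(e/\theta)$. Substituting into (B3) proves (B2).

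### B.3 Proof of Lemma 3(a,b)

If the spectral measure is weakly close enough to uniform, then $\theta\le2/q$ and $\Psi\ge-N^2/q$. Taking $q$ large in (B2) gives the following statement. For each $\delta>0$, there are $K$ and $\delta'>0$ such that, for large $N$,

$$\max_{1\le n\le K}|\operatorname{tr}g^n|\le\delta'N\quad\Longrightarrow\quad|\chi_\lambda(g)|\le d_\lambda^{\,\delta}e^{\delta N^2}\ \text{ for all }\lambda.\tag{B4}$$

Together with (B1), this proves part (a).

For (b), take $q=6$. Since $\operatorname{tr}g=o(N)$, we have $\theta\cos(\pi/6)-(1-\theta)\le o(1)$, so $\theta\le2/3$ for large $N$. Equation (B2) then gives $|\chi_\lambda(g)|\le d_\lambda^{3/4}$ whenever $\log d_\lambda\ge C_1N^2$, for a sufficiently large constant $C_1$.

There remains the range $c_0N^2\le\log d_\lambda\le C_1N^2$. Let $W=gVg^{-1}V^\dagger$ with $V$ Haar. By Schur's lemma,

$$|\chi_\lambda(g)/d_\lambda|^2=\mathbb E\chi_\lambda(W)/d_\lambda.$$

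Choose $\delta$ so small that $d_\lambda^\delta e^{\delta N^2}\le d_\lambda^{1/2}$ throughout this range. By (F1) and (F2), $W$ satisfies the hypothesis of (B4) except with probability $e^{-cN^2}$. Therefore

$$|\chi_\lambda(g)/d_\lambda|^2\le e^{-cN^2}+d_\lambda^{-1/2}\le d_\lambda^{-c'}$$

for some $c'>0$ and all large $N$. ∎
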